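\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jw}{\mathrm{j}\omega}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Gain Regions for PID-Based Distributed Optimization with Nonconvex Local Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the gains for which the two continuous-time PID algorithms of Tao, Yue and Cao minimize a strongly convex sum of smooth, possibly nonconvex, local costs. For the first-order algorithm, a closed-form condition on the four gains, the curvature bounds and the algebraic connectivity is proved necessary and sufficient for global exponential convergence over all admissible costs and undirected graphs. In particular, quadratic costs are the worst case for stability. For the second-order algorithm, a condition involving a single nonconvexity index is proved necessary and sufficient on every connected graph. Two worked examples illustrate the thresholds.
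\end{abstract}

\section{Introduction}
In distributed optimization (DO), the agents of a network minimize the sum of their private costs by communicating with their neighbors \cite{survey}. Many continuous-time solvers combine local gradient descent with Proportional-Integral (PI) feedback of the disagreement \cite{wang,kia}. Proportional-Integral-Derivative (PID) coupling has been used for consensus \cite{burbano} and for DO \cite{zhu,tao}. In particular, Tao, Yue and Cao \cite{tao} proposed a first-order and a second-order PID algorithm. Their main theorem states that the former converges exponentially for all positive gains when the sum of the costs is strongly convex, and they explicitly allow nonconvex local costs. Their proof, however, applies strong convexity away from the consensus subspace, which is justified when each local cost is strongly convex. For nonconvex local costs the statement fails (see Example 1), and the question is which gains do work.

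For PI algorithms with nonconvex local costs, several sufficient conditions are known. Yi \emph{et al.} \cite{yirsi} need only a restricted secant inequality for the sum, but require an effective proportional gain above $2l^2/m+l$, where $l$ is the local smoothness constant and $m$ is the secant constant of the average cost. In discrete time, gains that are independent of the Polyak--{\L}ojasiewicz constant are given in \cite{yipl}. Sufficiently strong coupling is used in \cite{lee} and, over digraphs, in \cite{li}. For PID saddle-point flows, Centorrino \emph{et al.} prove global convergence for strongly convex objectives and affine constraints \cite{cen1}, and local convergence for nonconvex problems under a large proportional gain \cite{cen2}. Exact results are available in other settings: gradient tracking with strongly convex local costs \cite{tian}, networks whose costs have opposite nonlinear parts and a common stationary point \cite{compl}, and PID regulation of one uncertain plant \cite{zhao}.

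In this paper, we find the exact gain region of the first-order PID algorithm for all values of the curvature bounds and of the connectivity. The region contains all positive gains when the local costs are convex. For nonconvex costs it shows how much proportional gain the integral action can replace, and how much integral gain the derivative action requires. The proof combines Zames--Falb multipliers \cite{zf} with a new inequality that exploits strong convexity on the consensus subspace while the agents are away from it. We also obtain an exact condition for the second-order algorithm.

Section II fixes the setting and states this inequality. Section III contains the two theorems, Section IV evaluates them on examples, and Section V concludes. The longer proofs are collected in the Appendix.

\section{PRELIMINARY}

\subsection{Notations}
Let $\mathcal G$ be a connected undirected graph on $N\geq2$ vertices, with weights $a_{ij}\geq 0$ and Laplacian $L$. Its algebraic connectivity $\sigma(\mathcal G)$ is the smallest positive eigenvalue of $L$. Put $\cL=L\otimes I_n$ and $\cC=\ker\cL=\{\mathbf 1\otimes z:z\in\R^n\}$. Every $x\in\R^{Nn}$ is split as $x=\bar x+x_\perp$, with $\bar x\in\cC$ and $x_\perp\in\cC^\perp$.

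The Euclidean norm is $\|\cdot\|$. For square integrable signals on the whole real line we write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$, and $H^1$ is the Sobolev space of such signals with square integrable derivative. A rational function of $s$ acts on signals as the Fourier multiplier obtained at $s=\jw$.

\begin{definition}
A continuously differentiable function $f$ has curvature in $[-\rho,l]$ if, for all $x$ and $e$,
\begin{equation}\label{curv}
-\tfrac{\rho}{2}\|e\|^2\leq f(x+e)-f(x)-\langle\nabla f(x),e\rangle\leq\tfrac l2\|e\|^2 .
\end{equation}
It is $m$-strongly convex if $f-\frac m2\|\cdot\|^2$ is convex.
\end{definition}

Under (\ref{curv}), the function $f+\frac\rho2\|\cdot\|^2$ is convex, and its gradient is $(l+\rho)$-Lipschitz and cocoercive \cite[Thm.~2.1.5]{nesterov}. If $\nabla f(0)=0$, cocoercivity gives
\begin{equation}\label{sector}
\langle\nabla f(x)+\rho x,\ lx-\nabla f(x)\rangle\geq0 .
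\end{equation}

\begin{lem}\label{datko}
If $\|\dot\xi(t)\|\leq C_1\|\xi(t)\|$ and $\int_t^\infty\|\xi\|^2\leq C_2\|\xi(t)\|^2$ for all $t\geq0$, then $\|\xi(t)\|^2\leq2C_1C_2e^{-t/C_2}\|\xi(0)\|^2$.
\end{lem}
\begin{IEEEproof}
This is standard: $U(t)=\int_t^\infty\|\xi\|^2$ satisfies $\dot U\leq-U/C_2$ and $\|\xi(t)\|^2\leq2C_1U(t)$.
\end{IEEEproof}

\subsection{Problem Statement}
The agents seek the solution $z^*$ of
\begin{equation}\label{prob}
\min_{z\in\R^n}\ \textstyle\sum_{i=1}^Nf_i(z).
\end{equation}

\begin{ass}\label{ass1}
Each $f_i$ has curvature in $[-\rho,l]$, and $\frac1N\sum_if_i$ is $m$-strongly convex, where $0<m<l$ and $\rho\geq0$.
\end{ass}

\begin{rem}
Any costs with Lipschitz gradients and a strongly convex sum satisfy Assumption \ref{ass1} for suitable constants. Convex local costs correspond to $\rho=0$, and arbitrary $l$-smooth ones to $\rho=l$.
\end{rem}

The centered cost
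\[
F(x)=\textstyle\sum_i\big[f_i(z^*+x_i)-f_i(z^*)-\langle\nabla f_i(z^*),x_i\rangle\big]
\]
has curvature in $[-\rho,l]$, is $m$-strongly convex on $\cC$, and satisfies $F(0)=0$ and $\nabla F(0)=0$. Let $\cF(m,l,\rho)$ be the class of all functions on $\R^{Nn}$ with these properties, and set
\[
\Lambda=l+\rho,\qquad b=(l-m)(m+\rho).
\]

\begin{lem}\label{key}
Let $F\in\cF(m,l,\rho)$ and $g=\nabla F(x)$.
\begin{itemize}
\item[I:] For $\kappa=\rho l/m$ and every $x\in\R^{Nn}$,
\begin{equation}\label{coco}
\|g+\kappa x_\perp\|^2\leq(l-\rho+2\kappa)\langle g+\kappa x_\perp,x\rangle .
\end{equation}
\item[II:] Let $\rho>0$ and $0\leq\Omega_0\leq m\rho$. For every square integrable signal $x$, with $\zeta=\frac{\rho^2+\Omega_0}{s+\rho}\bar x$,
\begin{equation}\label{iqc}
\|m\bar x-\bar g\|_2^2-\|\zeta-\rho\bar x-\bar g\|_2^2\leq b\|x_\perp\|_2^2 .
\end{equation}
\end{itemize}
\end{lem}
\begin{IEEEproof}
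The proof is in Appendix A.
\end{IEEEproof}

\section{MAIN RESULTS}

Both algorithms in this section are those of \cite{tao}. Each keeps $\sum_i\lambda_i=0$, and stability is understood on this invariant set.

\subsection{PID-Based First-order Distributed Optimization}

\begin{algorithm}
\caption{First-order PID algorithm \cite{tao}}\label{alg1}
\textbf{Initialization:} $c_1,c_2,c_4>0$, $c_3\geq0$, and $\sum_i\lambda_i(0)=0$.\\
\textbf{Dynamics for agent $i$:} with $\mu_i=\sum_ja_{ij}(x_i-x_j)$,
\begin{align*}
\dot x_i&=-c_1\nabla f_i(x_i)-c_2\mu_i-\lambda_i-c_3\dot\mu_i,\\
\dot\lambda_i&=c_4\mu_i .
\end{align*}
\end{algorithm}

At an equilibrium of Algorithm \ref{alg1} the agents agree and their gradients sum to zero. The only equilibrium is therefore $x_i=z^*$, $\lambda_i=-c_1\nabla f_i(z^*)$. Moving it to the origin gives
\begin{equation}\label{sys1}
\begin{aligned}
(I+c_3\cL)\dot x&=-c_1\nabla F(x)-c_2\cL x-\lambda,\\
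\dot\lambda&=c_4\cL x,\qquad\lambda\in\cC^\perp ,
\end{aligned}
\end{equation}
which is well posed because $I+c_3\cL\succ0$.

Given a lower bound $\sigma>0$ for the connectivity, define the effective proportional, integral and derivative gains
\[
P=\frac{c_2\sigma}{c_1},\qquad K=\frac{c_4\sigma}{c_1^2},\qquad M=1+c_3\sigma .
\]
For $P>\rho$, let $S=P+l-\rho$, $E=(P-\rho)(P+l)$, and
\begin{equation}\label{kdef}
k(a)=(\rho l-aP)\Big(1+\frac{Ma}{S-a}\Big),\quad K^*=\max_{m\leq a\leq l}k(a).
\end{equation}
In terms of $T=S-a$, we have
\[
k=MSP+(M-1)E-(M-1)PT-MSE/T .
\]
This is concave in $T$ and increasing at $T=P-\rho$. Hence $K^*=k(m)$ if $(M-1)P(S-m)^2\leq MSE$, and otherwise
\[
K^*=\big(\sqrt{MSP}-\sqrt{(M-1)E}\big)^2 .
\]

\begin{thm}\label{th1}
Fix $m,l,\rho,\sigma$ and the gains. Consider all $N$ and $n$, all graphs with $\sigma(\mathcal G)\geq\sigma$, and all costs satisfying Assumption \ref{ass1}. The following are equivalent.
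\begin{itemize}
\item[(a)] The gains satisfy
\begin{equation}\label{cond1}
P>\rho\quad\text{and}\quad K>K^* .
\end{equation}
\item[(b)] For all these graphs and costs, Algorithm \ref{alg1} is globally exponentially stable: there are $C_0,r>0$ such that every solution $\xi=\col(x,\lambda)$ of (\ref{sys1}) satisfies
\begin{equation}\label{ges}
\|\xi(t)\|\leq C_0e^{-rt}\|\xi(0)\|,\qquad t\geq0 .
\end{equation}
\item[(c)] For all these graphs and all quadratic costs in the class, $x_i(t)\to z^*$ from every initial state of Algorithm \ref{alg1}.
\end{itemize}
The constants $C_0$ and $r$ depend only on $m,l,\rho,\sigma$, the gains and an upper bound for $\lambda_{\max}(L)$.
\end{thm}
\begin{IEEEproof}
Appendix B proves (a)$\Rightarrow$(b), Appendix C proves (c)$\Rightarrow$(a), and (b)$\Rightarrow$(c) is immediate.
\end{IEEEproof}

\begin{cor}\label{cor1}
The region (\ref{cond1}) has the following properties.
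\begin{itemize}
\item[I:] It contains all $c_3\geq0$ and $c_4>0$ if and only if $P\geq\rho l/m$. In particular, it contains all gains when $\rho=0$.
\item[II:] It contains all gains with $P>\rho$ and $K\geq M\rho l$, whatever the value of $m$.
\item[III:] If $\rho<P<\rho l/m$, then $K^*$ equals $(\rho l-mP)S/(S-m)$ at $c_3=0$ and increases strictly to infinity with $c_3$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
The sign of $k(a)$ is that of $\rho l-aP$, which gives I. Where this sign is positive, $k(a)$ is an increasing affine function of $M$, which gives III. For such $a$ we also have $k(a)\leq M(\rho l-aP)S/(S-a)<M\rho l$, because $PS-\rho l=E>0$. This gives II.
\end{IEEEproof}

\begin{rem}
Part I identifies exactly when the conclusion of \cite[Thm.~1]{tao} holds without tuning $c_3$ and $c_4$, and proves that conclusion when the local costs are merely convex. For $c_3=0$ the convex case is known \cite{yirsi}. For $c_3=0$ and $\rho=l$, the requirement $P>2l^2/m+l$ of \cite{yirsi} is reduced, under Assumption \ref{ass1}, to $P\geq l^2/m$ for arbitrary $K$, and to $P>l$ once $K\geq l^2$. Part III shows that derivative action never enlarges the guaranteed region.
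\end{rem}

\begin{rem}
The implication (c)$\Rightarrow$(b) is a property of the kind conjectured by Aizerman and Kalman, which fails for general feedback systems \cite{fitts}. Necessity in Theorem \ref{th1} refers to the class of graphs, and a particular graph may tolerate more gains. Appendix C shows that (\ref{cond1}) is already necessary on any one vertex-transitive graph whose connectivity is $\sigma$ and has multiplicity at least $(l+\rho)/(l-m)$.
\end{rem}

\begin{rem}
The proof of (a)$\Rightarrow$(b) uses only that $\cL$ is positive semidefinite with nonzero eigenvalues at least $\sigma$, and that $F\in\cF(m,l,\rho)$ with $\cC=\ker\cL$. With $\cL=D^\T D$, it gives global exponential stability of the PID saddle-point flow (\ref{sys1}) for the constraint $Dx=0$. The objective need be strongly convex only on the feasible set, whereas \cite{cen1} assumes this on the whole space.
\end{rem}

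\subsection{PID-Based Second-order Distributed Optimization}

\begin{algorithm}
\caption{Second-order PID algorithm \cite{tao}}\label{alg2}
\textbf{Initialization:} $c_1,\dots,c_5>0$ and $\sum_i\lambda_i(0)=0$.\\
\textbf{Dynamics for agent $i$:} with $\mu_i=\sum_ja_{ij}(x_i-x_j)$,
\begin{align*}
\dot x_i&=v_i,\qquad\dot\lambda_i=\mu_i,\\
\dot v_i&=-c_1\nabla f_i(x_i)-c_2\mu_i-c_3\lambda_i-c_4\dot\mu_i-c_5v_i .
\end{align*}
\end{algorithm}

In Algorithm \ref{alg2}, $c_3$ is the integral gain and $c_4$ is the derivative gain. The only equilibrium is $x_i=z^*$, $v_i=0$, $\lambda_i=-c_1\nabla f_i(z^*)/c_3$, and the errors obey
\begin{equation}\label{sys2}
\begin{aligned}
\dot x&=v,\qquad\dot\lambda=\cL x,\qquad\lambda\in\cC^\perp,\\
\dot v&=-c_1\nabla F(x)-c_2\cL x-c_3\lambda-c_4\cL v-c_5v .
\end{aligned}
\end{equation}
We say that the costs have \emph{nonconvexity index at most $\kappa$} if they satisfy Assumption \ref{ass1} for some $m,l,\rho$ with $\rho l/m\leq\kappa$.

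\begin{thm}\label{th2}
Fix a connected graph $\mathcal G$ and $\kappa\geq0$. Algorithm \ref{alg2} is globally exponentially stable for all costs with nonconvexity index at most $\kappa$ if and only if
\begin{equation}\label{cond2}
\sigma(\mathcal G)\Big(c_2-\frac{c_3}{c_5}\Big)\geq c_1\kappa .
\end{equation}
If (\ref{cond2}) fails, some quadratic costs on $\R^2$ in this class produce an unbounded trajectory.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix D.
\end{IEEEproof}

\begin{rem}
For convex local costs, (\ref{cond2}) reads $c_3\leq c_2c_5$ and involves neither the graph nor $c_4$. Sufficiency of $c_3<c_2c_5$ for convex costs and $c_4=0$ is due to Yi \emph{et al.} \cite{yi2}. The constants in \cite[Thm.~2]{tao} satisfy $\eta\leq1\leq\gamma$, so the condition there forces $\lambda_{\max}(L)<1$ and excludes every graph with unit weights. That theorem assumes only strict convexity, which cannot guarantee exponential stability: for identical costs equal to $z^4$ near the origin, the linearization has a zero eigenvalue.
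\end{rem}

\section{NUMERICAL EXAMPLES}
The values in this section are evaluated from the formulas above, without simulation.

\subsection{Example 1}
Join two agents by a unit edge, and let $f_1(z)=\frac32z^2$ and $f_2(z)=-z^2$. Then $m=\frac12$, $l=3$, $\rho=2$ and $\sigma=2$. For $c_1=c_3=1$ and $c_2=2$, the characteristic polynomial of (\ref{sys1}) is proportional to
\[
3s^3+6s^2+(2c_4-4)s+c_4 .
\]
It has a root in the open right half-plane when $c_4<8/3$, so the claim of \cite[Thm.~1]{tao} does not hold for nonconvex local costs.

Here $P=4$, $M=3$, $K=2c_4$ and $K^*=16/3$. Thus $c_4>8/3$ gives global exponential convergence for all costs with these constants, quadratic or not, on all graphs with connectivity at least $2$. Table \ref{tab} lists further thresholds. The condition of \cite{yirsi} applies only to $M=1$ and requires $P>39$.

\begin{table}[h]
\caption{The threshold $K^*$ for $m=1/2$, $l=3$, $\rho=2$}\label{tab}
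\centering
\begin{tabular}{c|cccc}
&$P=3$&$P=4$&$P=8$&$P=12$\\\hline
$M=1$&5.14&4.44&2.12&0\\
$M=3$&6.43&5.33&2.35&0\\
$M=9$&12.00&8.03&3.06&0
\end{tabular}
\end{table}

\subsection{Example 2}
The second-order experiment in \cite{tao} uses a ring of $20$ agents with $c_1=0.14$, $c_2=0.65$, $c_3=0.156$ and $c_4=c_5=0.52$. With unit weights, $\lambda_{\max}(L)=4$, so \cite[Thm.~2]{tao} does not apply. Since $\sigma(\mathcal G)=2-2\cos(\pi/10)$, Theorem \ref{th2} shows that these gains handle exactly the indices $\kappa\leq2.5\,\sigma(\mathcal G)\approx0.2447$. This includes all smooth convex costs with a strongly convex sum.

\section{CONCLUSION}
Necessary and sufficient gain conditions have been obtained for two PID algorithms with nonconvex local costs. The first-order condition is exact for each triple $(m,l,\rho)$ and each connectivity bound. The second-order condition is exact for each graph and each bound on $\rho l/m$. We have not determined the optimal exponential rates, nor the second-order region for a fixed triple $(m,l,\rho)$.

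\section{APPENDIX}

\subsection{Appendix A: Proof of Lemma \ref{key}}
The function $F_m=F-\frac m2\|\cdot\|^2$ has curvature in $[-\rho-m,l-m]$. On $\cC$ it is convex and nonnegative, and $F_m(0)=0$. For $e\in\cC$ put
\[
p=\bar x-\frac e{l-m},\qquad q=\bar x+\frac e{\rho+m}.
\]
Expand $F_m$ at $x$, using the upper curvature bound for $F_m(p)$ and the lower one for $F_m(q)$. Since $p-q=-\Lambda e/b$, subtraction gives
\begin{equation}\label{two}
\begin{aligned}
\frac{2b}\Lambda\big[F_m(p)-F_m(q)\big]\leq{}&b\|x_\perp\|^2+\|e\|^2\\
&+2\langle m\bar x-\bar g,e\rangle .
\end{aligned}
\end{equation}

(I) Take $e=-m\bar x$. Then $p=\frac l{l-m}\bar x$, and $q=\frac\rho{\rho+m}\bar x$ lies between $0$ and $p$. So the left side of (\ref{two}) is nonnegative, and multiplying by $\kappa/m$ yields
\[
\rho l\|\bar x\|^2\leq2\kappa\langle g,\bar x\rangle+\tfrac{\kappa b}m\|x_\perp\|^2 .
\]
By (\ref{sector}), $\|g\|^2\leq(l-\rho)\langle g,x\rangle+\rho l\|x\|^2$. As $\kappa b/m+\rho l=\kappa(\kappa+l-\rho)$, we obtain
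\[
\|g\|^2\leq(l-\rho)\langle g,x\rangle+2\kappa\langle g,\bar x\rangle+\kappa(\kappa+l-\rho)\|x_\perp\|^2 .
\]
Adding $2\kappa\langle g,x_\perp\rangle+\kappa^2\|x_\perp\|^2$ to both sides proves (\ref{coco}).

(II) Take $e=\zeta-(\rho+m)\bar x$ at each time. The right side of (\ref{two}) becomes
\[
b\|x_\perp\|^2+\|\zeta-\rho\bar x-\bar g\|^2-\|m\bar x-\bar g\|^2,
\]
so it suffices to show $\int F_m(q)\leq\int F_m(p)$. We have $\zeta=(\rho+m)q$ and $\Lambda\bar x=(l-m)p+\zeta$. Hence the equation $\dot\zeta+\rho\zeta=(\rho^2+\Omega_0)\bar x$ is equivalent to
\[
\Lambda\dot q+(\rho l-\Omega_0)q=\frac{(\rho^2+\Omega_0)(l-m)}{\rho+m}\,p .
\]
Because $\Omega_0\leq m\rho$, the coefficient of $p$ is at most $\rho(l-m)$ and that of $q$ is at least $\rho(l-m)$. Thus $q$ is the convolution of $p$ with a nonnegative kernel $h$ of integral at most one. Jensen's inequality, with the remaining mass placed at the origin of $\cC$, gives $F_m(q(t))\leq\int h(\tau)F_m(p(t-\tau))\,d\tau$. Integrating in $t$ completes the proof.

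\subsection{Appendix B: Sufficiency in Theorem \ref{th1}}
Replacing $(t,\lambda,c_2,c_4)$ by $(c_1t,\lambda/c_1,c_2/c_1,c_4/c_1^2)$ preserves $P,K,M$, so we take $c_1=1$. The argument follows the integral quadratic constraint and homotopy method of \cite{mr}; see \cite{lrp} for such constraints in optimization. It has five steps.

\emph{(i) A family of multipliers.}
For $0<\rho<P$, $0\leq\Omega_0<m\rho$ and $\beta_1\geq0$, define
\begin{gather*}
\beta_0=\frac{m^2\rho^2-\Omega_0^2}{\rho^3l}>0,\qquad\beta_2=\frac{(\rho^2+\Omega_0)^2}{2\Lambda\rho^3},\\
Z(s)=\beta_0+\frac{\beta_1s}{s+\rho}+\frac{\beta_2s}{s-\rho}-\frac{\beta s}\Lambda,
\end{gather*}
where $\beta=\beta_0+\beta_1+\beta_2$. At $s=\jw$, with $\Omega=\omega^2$,
\begin{align*}
\chi(\Omega)&\triangleq\re Z=\beta_0+\frac{(\beta_1+\beta_2)\Omega}{\Omega+\rho^2},\\
\omega\im Z&=\frac{(\beta_1-\beta_2)\rho\Omega}{\Omega+\rho^2}-\frac{\beta\Omega}\Lambda .
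\end{align*}
For a complex number $h=h'+\mathrm jh''$, let
\begin{align*}
W(h)&=\re\big[Z(\jw)(h'-\mathrm jh''-\rho)(h+l)\big]\\
&=\big[(h'-\rho)(h'+l)+(h'')^2\big]\chi+\Lambda h''\im Z .
\end{align*}
We evaluate $W$ at $h_\mu=\jw+\mu(c_3\jw+c_2+c_4/(\jw))$, where $\mu\geq0$ and $\omega\neq0$. For $\mu=0$, substitution gives
\begin{equation}\label{w0}
W(h_0)=(\Omega-\rho l)\chi+\Lambda\omega\im Z=-\nu(\Omega),
\end{equation}
where
\begin{equation}\label{nu}
\nu=\beta_0\rho l+\frac{2\Lambda\rho\beta_2\Omega}{\Omega+\rho^2}
=\Omega+m^2-\frac{(\Omega-\Omega_0)^2}{\Omega+\rho^2}.
\end{equation}
Put $Y=K-M\Omega$, so that $h_\sigma=P-\mathrm jY/\omega$. Eliminating $\im Z$ by (\ref{w0}), we find $\Omega\,(W(h_\sigma)-b)=G(\Omega)$, with
\begin{equation}\label{G}
\begin{aligned}
G&=\chi\Phi+Y\nu-b\Omega,\\
\Phi&=E\Omega+Y(Y+\Omega-\rho l).
\end{aligned}
\end{equation}
The function $\widehat G=(\Omega+\rho^2)G$ is a polynomial of degree at most three. Its cubic coefficient is $\beta M(M-1)\geq0$, and $\widehat G(0)=\rho^2\beta_0K^2>0$.

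\emph{(ii) Choice of the multiplier.}
We claim that, under (\ref{cond1}), one can strictly increase both $\rho$ and $l$, and then choose $\Omega_0$ and $\beta_1$, so that $G\geq0$ on $[0,\infty)$.

By continuity, (\ref{cond1}) survives a small increase of $\rho$, after which $\rho>0$. Then $K^*\to\infty$ as $l\to\infty$, so we may increase $l$ until $K^*=K$. From now on, all quantities refer to the increased values. Let $a$ maximize $k$ on $[m,l]$, and put
\[
T=S-a,\quad J=\rho l-aP,\quad\delta=J/T,\quad\Omega_a=a\delta .
\]
Since $k(a)=K>0$, we have $J>0$ and hence $a<l$. Moreover,
\[
Y(\Omega_a)=J,\quad E=PT-J,\quad\rho T-J=(P-\rho)(\rho+a).
\]
The last identity gives $0<\delta<\rho$, and the first two give
\begin{equation}\label{phi}
\begin{aligned}
\Phi(\Omega_a)&=0,\\
\Phi'(\Omega_a)&=P(T+Ma)-M\delta(T+a)=-Tk'(a).
\end{aligned}
\end{equation}
As $a<l$ is a maximizer, one of two cases occurs.

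\emph{Case 1: $a=m$ and $k'(m)<0$.}
Choose $\Omega_0=m\delta<m\rho$. By (\ref{nu}) and (\ref{G}),
\[
G=\chi\Phi+(\Omega+m^2)Y-b\Omega-\frac{(\Omega-\Omega_0)^2}{\Omega+\rho^2}Y .
\]
Using $b=J+mT=T(m+\delta)$ and (\ref{phi}), we get $G(\Omega_0)=0$ and
\[
G'(\Omega_0)=\chi(\Omega_0)\Phi'(\Omega_0)-m[T+M(m+\delta)] .
\]
Since $\Phi'(\Omega_0)>0$, this is an affine function of $\beta_1$ with positive slope. We show that it is nonpositive at $\beta_1=0$. There,
\begin{align*}
\chi(\Omega_0)&=\frac{m^2}{\rho l}+\frac{\Omega_0}{2\Lambda\rho}-\frac{\Omega_0^2}{\rho^3}\Big(\frac1l-\frac1{2\Lambda}\Big)\\
&\leq\frac m{\rho l}\Big(m+\frac{l\delta}\Lambda\Big),
\end{align*}
and $\Phi'(\Omega_0)\leq PT+MmP$ by (\ref{phi}). From $S\Lambda-lP=\rho(P-\rho)+l^2>0$ we have $lP/\Lambda\leq T+m$. Consequently,
\begin{align*}
(m+l\delta/\Lambda)PT&\leq[mP+(T+m)\delta]T=\rho lT+mJ,\\
(m+l\delta/\Lambda)MmP&\leq M(m+\delta)(\rho l-J)\\
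&\leq\rho lM(m+\delta)-mJ .
\end{align*}
Adding these bounds proves $G'(\Omega_0)\leq0$ at $\beta_1=0$.

Some $\beta_1\geq0$ therefore makes $\Omega_0$ a double root, so that $\widehat G=(\Omega-\Omega_0)^2(\alpha_1\Omega+\alpha_0)$. The two coefficients computed at the end of step (i) give $\alpha_1\geq0$ and $\alpha_0>0$. Hence $G\geq0$ on $[0,\infty)$.

\emph{Case 2: $k'(a)=0$.}
By (\ref{phi}), $\Phi=M(M-1)(\Omega-\Omega_a)^2$. Here $M>1$, because $\Phi(K/M)=EK/M>0$. Decreasing $l$ by $\tau>0$ adds to $\Phi$ the affine function $\tau[\rho Y-(P-\rho)\Omega]$, whose value at $\Omega_a$ is $\tau\delta[J+\rho(P-\rho)]>0$. The minimum of the new $\Phi$ is this value minus $O(\tau^2)$.

Fix $\tau$ so small that this minimum is positive and the decreased $l$ still exceeds the original one. Then $\Phi\geq c(1+\Omega^2)$ for some $c>0$. Choose $\Omega_0=0$. We have $\widehat G=\beta_1\Omega\Phi+\widehat G_0$, where $\widehat G_0$ does not depend on $\beta_1$, has degree at most three, and is positive at $0$. So $G\geq0$ on $[0,\infty)$ for large $\beta_1$, and the claim is proved.

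Since $\chi>0$, the function $\mu\mapsto W(h_\mu)$ is convex. It is negative at $\mu=0$ by (\ref{w0}) and (\ref{nu}), and it is at least $b>0$ at $\mu=\sigma$. Therefore
\begin{equation}\label{wmu}
W(h_\mu)\geq b\qquad\text{for all }\mu\geq\sigma,\ \omega\neq0 .
\end{equation}

\emph{(iii) An integral inequality.}
For $x,g\in H^1$, put $u=g+\rho x$ and $w=lx-g$, take $\zeta$ as in Lemma \ref{key}, and define
\begin{align*}
\cQ(x,g)={}&\langle u,Zw\rangle_2+b\|x_\perp\|_2^2\\
&-\|m\bar x-\bar g\|_2^2+\|\zeta-\rho\bar x-\bar g\|_2^2 .
\end{align*}
This is a bounded quadratic form on $H^1\times H^1$. Since $\rho$ and $l$ were increased, there is $\epsilon>0$ such that every $F$ in the original class has curvature in $[-\rho+\epsilon,l-\epsilon]$. For such $F$ we show that
\begin{equation}\label{qpos}
\cQ(x,\nabla F(x))\geq\beta_0\epsilon^2\|x\|_2^2,\qquad x\in H^1 .
\end{equation}

The last three terms of $\cQ$ have a nonnegative sum by (\ref{iqc}). For the first term we recall the argument of Zames and Falb \cite{zf}. The function $\psi=\frac l2\|\cdot\|^2-F$ is strongly convex with a $\Lambda$-Lipschitz gradient. Its Fenchel conjugate $\psi^*$ is therefore $1/\Lambda$-strongly convex with a Lipschitz gradient. Thus $\phi=\Lambda\psi^*-\frac12\|\cdot\|^2$ is convex, and $\phi$ and $\nabla\phi$ vanish at $0$. Since $w=\nabla\psi(x)$, we have $\nabla\phi(w)=\Lambda x-w=u$. It follows that $\langle u,\dot w\rangle_2=\int\frac d{dt}\phi(w)\,dt=0$ and, for every real $\tau$,
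\[
\langle u,w-w(\cdot-\tau)\rangle_2\geq\textstyle\int[\phi(w(t))-\phi(w(t-\tau))]\,dt=0 .
\]
Now $\frac s{s\pm\rho}=1-\frac\rho{\rho\pm s}$, and $\frac\rho{\rho\pm s}$ is convolution with a probability density. The terms with $\beta_1$ and $\beta_2$ are hence nonnegative. Finally, (\ref{sector}) gives $\langle u-\epsilon x,w-\epsilon x\rangle\geq0$, so $\langle u,w\rangle\geq\epsilon(\Lambda-\epsilon)\|x\|^2\geq\epsilon^2\|x\|^2$. This proves (\ref{qpos}).

Next, let $x,\lambda,g\in H^1$ satisfy (\ref{sys1}) on the whole real line, with an arbitrary signal $g$ in place of $\nabla F(x)$. On the eigenspace of $\cL$ with eigenvalue $\mu$, the Fourier transforms obey $\hat g=-h_\mu\hat x$. By Parseval's identity, this eigenspace contributes to $\cQ$ the integral of $\|\hat x\|^2$ against a weight. For $\mu\geq\sigma$ the weight is $b-W(h_\mu)$, which is nonpositive by (\ref{wmu}). For $\mu=0$ we have $\zeta-\rho\bar x-\bar g=\frac{s^2+\Omega_0}{s+\rho}\bar x$, so the weight is
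\[
-W(h_0)-(\Omega+m^2)+\frac{(\Omega-\Omega_0)^2}{\Omega+\rho^2}=0 .
\]
All such signals therefore satisfy
\begin{equation}\label{qneg}
\cQ(x,g)\leq0 .
\end{equation}

\emph{(iv) A bound for square integrable solutions.}
Below, $C$ denotes constants with the dependence stated in Theorem \ref{th1}. With $g=\nabla F(x)$, write (\ref{sys1}) as $\dot\xi=\mathcal A\xi+\mathcal B(g-mx)$ on $\R^{Nn}\times\cC^\perp$. In an orthonormal eigenbasis of $\cL$, the matrix $\mathcal A$ consists of the blocks $-m$ and
\[
\begin{pmatrix}-\frac{m+c_2\mu}{1+c_3\mu}&-\frac1{1+c_3\mu}\\c_4\mu&0\end{pmatrix},\qquad\sigma\leq\mu\leq\lambda_{\max}(L).
\]
These form a compact family of Hurwitz matrices. So for every square integrable $\eta$, the equation $\dot y=\mathcal Ay+\eta$ has a unique solution in $H^1$, and $\|y\|_{H^1}\leq C\|\eta\|_2$.

Let $\xi$ be a solution of (\ref{sys1}) that is square integrable on $[0,\infty)$. Put $\xi_0=\xi(0)$, and set $\xi(t)=e^t\xi_0$ for $t<0$. Then $\xi\in H^1$, and on the whole line
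\[
\dot\xi=\mathcal A\xi+\mathcal B(g-mx)+\eta,\qquad\|\eta\|_2\leq C\|\xi_0\|,
\]
where still $g=\nabla F(x)$. Since $\nabla F$ is Lipschitz,
\begin{equation}\label{h1}
\|\xi\|_{H^1}+\|g\|_{H^1}\leq C(\|x\|_2+\|\xi_0\|).
\end{equation}
Let $\xi^\eta=\col(x^\eta,\lambda^\eta)\in H^1$ solve $\dot\xi^\eta=\mathcal A\xi^\eta+\eta$, so that $\|\xi^\eta\|_{H^1}\leq C\|\xi_0\|$. The signal $\xi-\xi^\eta$ satisfies (\ref{sys1}) on the whole line with $g-mx^\eta$ in place of the gradient. By (\ref{qpos}), (\ref{qneg}) and (\ref{h1}),
\begin{align*}
\beta_0\epsilon^2\|x\|_2^2&\leq\cQ(x,g)-\cQ(x-x^\eta,g-mx^\eta)\\
&\leq C\|\xi_0\|(\|x\|_2+\|\xi_0\|).
\end{align*}
Thus $\|x\|_2\leq C\|\xi_0\|$, and (\ref{h1}) gives $\|\xi\|_2\leq C\|\xi_0\|$. The same holds from every initial time. By Lemma \ref{datko}, every square integrable solution satisfies (\ref{ges}), with $C_0$ and $r$ independent of $F$.

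\emph{(v) Homotopy.}
The functions $F^\theta=\theta F+(1-\theta)\frac m2\|\cdot\|^2$, $0\leq\theta\leq1$, all belong to the original class. Let $\Theta$ be the set of $\theta$ for which all solutions are square integrable. Then $0\in\Theta$, because $\mathcal A$ is Hurwitz.

Fix $t_0$ with $C_0e^{-rt_0}\leq1/4$. The vector fields are uniformly Lipschitz, and those for $\theta$ and $\theta'$ differ by at most $C|\theta-\theta'|\|\xi\|$. Gronwall's inequality gives $\Delta>0$, independent of $\theta$, such that for $|\theta-\theta'|\leq\Delta$ the two solutions starting at $\xi_0$ differ at time $t_0$ by at most $\|\xi_0\|/4$. If $\theta\in\Theta$, step (iv) then shows that the norm of every solution for $\theta'$ is at least halved over each interval of length $t_0$. Hence $\theta'\in\Theta$. After finitely many steps $1\in\Theta$, and step (iv) proves (b).

\subsection{Appendix C: Necessity in Theorem \ref{th1}}
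Again take $c_1=1$. Let $\mathcal G$ be vertex-transitive, with $\sigma(\mathcal G)=\sigma$ of multiplicity $d\geq\Lambda/(l-m)$. One example is the complete graph on $d+1$ vertices with weights $\sigma/(d+1)$.

Let the columns of $U\in\R^{N\times d}$ be an orthonormal basis of this eigenspace. The projector $UU^\T$ commutes with the automorphisms of $\mathcal G$, so its diagonal is constant. The rows $e_i^\T$ of $\sqrt{N/d}\,U$ are therefore unit vectors, and
\[
\textstyle\sum_ie_i=0,\quad\frac1N\sum_ie_ie_i^\T=\frac1dI_d,\quad\sum_jL_{ij}e_j=\sigma e_i .
\]
For $a\in[m,l]$, define $f_i(z)=\frac12z^\T(lI-q_iq_i^\T)z$ on $\R^{d+1}$, where
\[
q_i=\col\big(\sqrt{l-a},\ \sqrt{a+\rho}\,e_i\big).
\]
Each Hessian has eigenvalues $l$ and $-\rho$. Their average is $\diag(a,(l-\frac{a+\rho}d)I_d)\succeq mI$, so Assumption \ref{ass1} holds.

The states $x_i=\col(y_1,y_2e_i)$, $\lambda_i=\col(0,y_3e_i)$ form an invariant subspace. With $B=\sqrt{(l-a)(a+\rho)}$ and $T=P+l-\rho-a$, the dynamics on it are
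\begin{gather*}
\dot y_1=-ay_1+By_2,\qquad\dot y_3=Ky_2,\\
M\dot y_2=By_1-Ty_2-y_3 .
\end{gather*}
The characteristic polynomial is proportional to
\[
Ms^3+(T+Ma)s^2+(K+aP-\rho l)s+aK .
\]
Every eigenvector has $(y_1,y_2)\neq0$, so (c) forces this polynomial to be Hurwitz for each $a\in[m,l]$. For $a=l$ it equals $(s+l)(Ms^2+(P-\rho)s+K)$, which gives $P>\rho$. Then $T>0$ for every $a$, and the Routh--Hurwitz criterion requires
\[
0<(T+Ma)(K+aP-\rho l)-MaK=T\,(K-k(a)).
\]
Hence $K>K^*$.

\subsection{Appendix D: Proof of Theorem \ref{th2}}
Absorbing $c_1$ into the costs multiplies the index by $c_1$, so we take $c_1=1$. Write $\sigma=\sigma(\mathcal G)$.

\emph{(i) Sufficiency.}
Decreasing $\kappa$ preserves (\ref{cond2}), so let $\kappa=\rho l/m$. Put $\widetilde F(x)=F(x)+\frac\kappa2\|x_\perp\|^2$ and $\tilde g=\nabla\widetilde F(x)$. The constant $l-\rho+2\kappa$ in (\ref{coco}) is positive, because $\kappa\geq\rho$. Thus $\langle\tilde g,x\rangle\geq0$, and integration along rays gives $\widetilde F\geq0$. By (\ref{cond2}), the symmetric matrix $R$ defined by $Rx=(c_2-c_3/c_5)\cL x-\kappa x_\perp$ is positive semidefinite.

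The variables $p=v+c_5x$ and $\eta=\cL x+c_5\lambda\in\cC^\perp$ satisfy
\[
\dot p=-\tilde g-Rx-\frac{c_3}{c_5}\eta-c_4\cL v,\qquad\dot\eta=\cL p .
\]
With $\cL^\dagger$ the pseudoinverse, consider
\begin{align*}
V={}&\tfrac12\|p\|^2+\widetilde F(x)+\frac{c_3}{2c_5}\eta^\T\cL^\dagger\eta\\
&+\tfrac12x^\T(R+c_4c_5\cL)x\geq0 .
\end{align*}
Along (\ref{sys2}),
\[
\dot V=-c_5\langle\tilde g,x\rangle-c_5x^\T Rx-c_4v^\T\cL v .
\]
By (\ref{coco}), $\int_0^\infty\|\tilde g\|^2\leq CV(0)\leq C'\|\xi(0)\|^2$, where now $\xi=\col(x,v,\lambda)$.

The triple $(x_\perp,v,\lambda)$ obeys a linear system with input $\tilde g$. Its characteristic factors are $s+c_5$ and
\[
s^3+(c_5+c_4\mu)s^2+(c_2\mu-\kappa)s+c_3\mu,
\]
where $\mu$ runs over the positive eigenvalues of $L$. They are Hurwitz, since $c_2\mu-\kappa\geq c_3\mu/c_5$ and $c_4>0$. Strong convexity on $\cC$ also gives
\[
m\|\bar x\|\leq\|\nabla F(\bar x)\|\leq\|\tilde g\|+C\|x_\perp\| .
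\]
Hence $\int_0^\infty\|\xi\|^2\leq C\|\xi(0)\|^2$ for every solution, and Lemma \ref{datko} yields global exponential stability.

\emph{(ii) Necessity.}
Suppose that (\ref{cond2}) fails. Choose $\kappa'>\sigma(c_2-c_3/c_5)$, with $\kappa'=0$ if $\kappa=0$ and $0<\kappa'<\kappa$ otherwise. Take $y\in\R^N$ with $Ly=\sigma y$ and $\|y\|^2=N$. For small $\epsilon>0$, put $q_i=\col(\cos\epsilon y_i,\sin\epsilon y_i)$.

Since $\sum_iy_i=0$, the largest eigenvalue of $\frac1N\sum_iq_iq_i^\T$ is $1-\gamma$, with $\gamma=\epsilon^2+O(\epsilon^4)$. The symmetric matrix $\widetilde L$ with entries $L_{ij}q_i^\T q_j$ equals $L+\epsilon^2L_1+O(\epsilon^4)$, where $(L_1)_{ij}=\frac12a_{ij}(y_i-y_j)^2$. The zero eigenvalue of $L$ is simple, and $\frac1N\mathbf 1^\T L_1\mathbf 1=\frac1Ny^\T Ly=\sigma$. So $\widetilde L$ has an eigenvalue $\tilde\mu=\sigma\epsilon^2+O(\epsilon^4)$.

Set $\rho=\kappa'\gamma$. Then
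\begin{multline*}
(c_5+c_4\tilde\mu)(c_2\tilde\mu-\rho)-c_3\tilde\mu\\
=[c_5(c_2\sigma-\kappa')-c_3\sigma]\epsilon^2+O(\epsilon^4).
\end{multline*}
Fix $\epsilon$ so small that this is negative. By the Routh--Hurwitz criterion, the polynomial
\begin{equation}\label{cubic}
s^3+(c_5+c_4\tilde\mu)s^2+(c_2\tilde\mu-\rho)s+c_3\tilde\mu
\end{equation}
has a root with positive real part.

Now let $f_i(z)=\frac12z^\T H_iz$, with $H_i=lI_2-(l+\rho)q_iq_i^\T$. For large $l$, Assumption \ref{ass1} holds with $m=l\gamma-\rho(1-\gamma)$. Moreover $\rho l/m\to\kappa'$ as $l\to\infty$, and $\rho=0$ if $\kappa=0$. So the index is at most $\kappa$ for large $l$. Put $c(s)=c_4s+c_2+c_3/s$ and
\[
D_l(s)=(s^2+c_5s)I+c(s)\cL+\diag(H_1,\dots,H_N).
\]
Use $q_i$ and a unit vector orthogonal to it as the basis at agent $i$. Then $l$ appears only in the $N$ diagonal entries of the orthogonal directions. Therefore
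\[
l^{-N}\det D_l(s)\to\det\big[(s^2+c_5s-\rho)I_N+c(s)\widetilde L\big]
\]
locally uniformly on $\re s>0$. The limit is not identically zero, and it vanishes at the unstable root of (\ref{cubic}). By Hurwitz's theorem on zeros of analytic functions, for large $l$ there are $s$ with $\re s>0$ and $x_0\neq0$ such that $D_l(s)x_0=0$. Then $x=e^{st}x_0$, $v=sx$, $\lambda=\cL x/s$ solves (\ref{sys2}), and its real or imaginary part is an unbounded real trajectory.

\end{document}
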